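# Optimal Sampling of Fitzpatrick Functions

Claude

*Autonomous unpublished manuscript*

Algorithms for Fitzpatrick functions take an operator with a finite graph as input. We determine, up to constant factors, how many points of a bounded monotone graph in $\mathbb R^d\times\mathbb R^d$ must be kept in the worst case to preserve these functions within $\varepsilon$ on a bounded set. For every fixed finite order the answer is $\varepsilon^{-(3d-1)/4}$ when $d\ge2$, and $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ on the line. For the infinite order, and cyclically monotone operators $A$ with $\operatorname{Ran}(\mathrm{Id}+A)$ convex, it is $\varepsilon^{-1}$ on the line, $\varepsilon^{-1}\log^2(1/\varepsilon)$ in the plane, and $\varepsilon^{-d/2}$ when $d\ge3$. The last three rates also give the number of subgradients needed to determine a Lipschitz convex function on a ball, up to a constant and an error $\varepsilon$, without function values.

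2020 Mathematics Subject Classification: 47H05, 52A27, 41A46, 65D99

## Introduction

The Fitzpatrick function [10] encodes a monotone operator $A$ on $\mathbb R^d$ as a convex function of $2d$ variables. It is the first member of a sequence $F_{A,2},F_{A,3},\dots,F_{A,\infty}$, which detects cyclic monotonicity of each order [3] and whose last member yields antiderivatives [4, 13]. Gardiner and Lucet [11] gave fast algorithms for these functions when $A$ is a finite operator on the line, and proposed the passage to higher dimensions. Their running times are expressed in the number $m$ of points of the graph. Any other operator must first be sampled, so the cost of an accuracy $\varepsilon$ depends on how large $m$ has to be.

Two classical arguments suggest $m\approx\varepsilon^{-d}$ for the finite orders. This is the size of an $\varepsilon$-net of the graph, by Minty's parametrization [14]. It is also the number of affine pieces given by the theorem of Dudley [9] and Bronshtein–Ivanov [8] for a convex function of $2d$ variables. Sharper bounds for convex bodies of small surface area appear in [1], and the recovery of convex functions from their values is studied in [6]. We know of no earlier sharp bound for Fitzpatrick functions.

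We find the worst-case sample size in every dimension and for every fixed order.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $F_{A,n}$, $2\le n<\infty$: $\ \alpha_d(\varepsilon)$ | $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-(3d-1)/4}$ |
| $F_{A,\infty}$: $\ \omega_d(\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-d/2}$ |

Table 0.1: The optimal rates $\alpha_d$ and $\omega_d$, up to factors depending on $d$ and $n$.

Graphs are compact subsets of a product of unit balls, on which the error is measured. The first row concerns all such monotone operators (Theorem 3.3). The second concerns the cyclically monotone ones with $\operatorname{Ran}(\mathrm{Id}+A)$ convex (Theorem 4.3), and all the lower bounds in the table are attained in this smaller class. Thus for $d\ge2$ the function of infinite order needs far fewer points than any function of finite order, while on the line it needs far more. For $d\ge2$, no other way of encoding the functions of finite order can improve the exponent $(3d-1)/4$ (Corollary 3.4).

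The first row rests on a theorem about distance functions to sets of low dimension (Theorem 2.5). Its proof uses disjoint cores of caps, as in the cap coverings of Bárány and Larman [2], and a product of primal and polar volumes, an idea we take from Arya, da Fonseca and Mount [1]. The logarithms in the second row come from the critical exponent of branched transport [5, 17].

Section 1 fixes the notation. Section 2 gives the sampling algorithm for finite orders, and Section 3 shows that it is optimal. Section 4 treats the infinite order and antiderivatives, and Section 5 lists what remains open.

## 1. Preliminary

We write $\mathbb B$ for the closed Euclidean unit ball, whose dimension is clear from the context, and $\Omega=\mathbb B\times\mathbb B\subset\mathbb R^d\times\mathbb R^d$. The distance to a set $G$ is $d_G$. A dyadic number is an integer power of $2$, and the $t$-cubes are the half-open cubes of the grid of mesh $t$. Throughout, $0<\varepsilon,\delta\le1/2$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the dimensions and on the order $n$.

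**Definition 1.1.** An operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is *cyclically monotone* if $\sum_{i=1}^k\langle a_{i+1}-a_i,a_i^*\rangle\le0$ for all $k$ and all $(a_i,a_i^*)\in\operatorname{gph}A$, where $a_{k+1}=a_1$. It is *monotone* if this holds for $k=2$. An *antiderivative* of $A$ is a proper lower semicontinuous convex function $f$ with $\operatorname{gph}A\subset\operatorname{gph}\partial f$.

**Definition 1.2 ([3]).** For $z=(x,x^*)$ and a chain of points $w_i=(a_i,a_i^*)$, $1\le i\le n-1$, put $a_n=x$ and
$$V(z;w_1,\dots,w_{n-1})=\langle a_1,x^*\rangle+\sum_{i=1}^{n-1}\langle a_{i+1}-a_i,a_i^*\rangle .$$
Then $F_{A,n}(z)$ is the supremum of $V$ over such chains in $\operatorname{gph}A$, and $F_{A,\infty}=\sup_{n\ge2}F_{A,n}$.

A *sample* of $A$ is a nonempty finite set $S\subset\operatorname{gph}A$, regarded as an operator. It satisfies $F_{S,n}\le F_{A,n}$.

**Definition 1.3.** Let $\mathcal M_d$ be the class of monotone operators whose graph is a nonempty compact subset of $\Omega$. Let $\mathcal C_d$ consist of the cyclically monotone $A\in\mathcal M_d$ for which $\operatorname{Ran}(\mathrm{Id}+A)$ is convex. For $2\le n\le\infty$, let $m_n(A,\varepsilon)$ be the least size of a sample $S$ with $F_{A,n}\le F_{S,n}+\varepsilon$ on $\Omega$.

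For example, if $f$ is proper, lower semicontinuous and convex with $0\in\partial f(0)$, then the part of $\partial f$ on which $|a+a^*|\le1$ belongs to $\mathcal C_d$, by [15].

We will use three classical facts.

**Fact 1.4 ([14]).** *If $w=(a,a^*)$ and $w'=(b,b^*)$ lie in a monotone graph, $t=a+a^*$ and $t'=b+b^*$, then*
$$|w-w'|\le|t-t'|\qquad\text{and}\qquad\langle a-b,a^*-b^*\rangle\le\tfrac14|t-t'|^2 .$$

**Fact 1.5 ([16, Theorem 24.8 and its proof]).** *Let $A$ be cyclically monotone and fix $(a_1,a_1^*)\in\operatorname{gph}A$. Let $R(x)$ be the supremum of $\sum_{i=1}^k\langle a_{i+1}-a_i,a_i^*\rangle$, with $a_{k+1}=x$, over all chains in $\operatorname{gph}A$ starting at that point. Then $R$ is an antiderivative of $A$ and $R(a_1)=0$.*

This *Rockafellar function* is $1$-Lipschitz when $\operatorname{Ran}A\subset\mathbb B$.

**Fact 1.6 ([12]).** *For each convex body $K\subset\mathbb R^p$ there are a point $o$ and an ellipsoid $E$ centered at $0$ such that $o+E\subset K\subset o+pE$.*

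The polar of such an ellipsoid satisfies $\operatorname{vol}E\cdot\operatorname{vol}E^\circ=(\operatorname{vol}\mathbb B)^2$.

## 2. Finite Orders

We first reduce all the finite orders to one problem of Euclidean geometry.

**Lemma 2.1.** *Let $G=\operatorname{gph}A\subset\Omega$, and let $S$ be a sample such that*
$$d_S^2(c)\le d_G^2(c)+\delta\qquad\text{whenever } d_G(c)\le2. \tag{1}$$
*Then $F_{A,n}\le F_{S,n}+(n-1)\delta$ on $\Omega$ for every finite $n\ge2$.*

**Proof.** Fix $z\in\Omega$ and a chain $(w_i)$ in $G$. Put $a_0^*=x^*$ and $u_i=(a_{i-1}^*-a_i^*,\,a_{i+1}-a_i)$. For any other chain $w_i'=w_i+(e_i,e_i^*)$, expanding $V$ gives
$$\begin{aligned}V(z;w)-V(z;w')&=\sum_{i=1}^{n-1}\big(\langle u_i,w_i-w_i'\rangle+\langle e_i,e_i^*\rangle\big)-\sum_{i=1}^{n-2}\langle e_{i+1},e_i^*\rangle\\&\le\sum_{i=1}^{n-1}\big(\langle u_i,w_i-w_i'\rangle+|w_i-w_i'|^2\big)=\sum_{i=1}^{n-1}\big(|c_i-w_i'|^2-|c_i-w_i|^2\big),\end{aligned}$$
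where $c_i=w_i+u_i/2$. We have $d_G(c_i)\le|c_i-w_i|\le\sqrt2$. If $w_i'$ is a point of $S$ nearest to $c_i$, each term of the last sum is at most $\delta$. □

Now let $G$ be any nonempty compact subset of $\mathbb R^D$, $D\ge2$. Let $\rho_0$ be the dyadic number with $3D\rho_0^2\le\delta<12D\rho_0^2$. For each $c$ with $d_G(c)\le2$, fix a nearest point $w(c)\in G$ and put $u(c)=c-w(c)$.

The *class* of $c$ is $0$ if $\|u(c)\|_\infty<\rho_0$. Otherwise it is the dyadic number $\rho$ with $\rho\le\|u(c)\|_\infty<2\rho$. In that case we also assign to $c$ one of $2D$ *sectors*, namely the index and the sign of a coordinate of $u(c)$ of largest modulus.

**Algorithm 2.2 (Greedy sampling).**

```
Input: G, δ
Output: a finite subset S of G satisfying (1)
begin
    S := ∅;
    while some c violates (1) do
        choose such a c of largest class;
        add w(c) to S;
    end
end
```

Write $c_1,c_2,\dots$ for the chosen points, $w_i=w(c_i)$ and $u_i=u(c_i)$. Their classes are nonincreasing. The numbers
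$$\lambda_{ij}=\tfrac12\big(|c_i-w_j|^2-|c_i-w_i|^2\big)=\langle u_i,w_i-w_j\rangle+\tfrac12|w_i-w_j|^2$$
satisfy
$$\lambda_{ij}\ge0\ \text{ for all } i,j,\qquad\lambda_{ji}>\delta/2\ \text{ for } i<j. \tag{2}$$
We will bound the length of any finite initial part of this sequence, which also proves termination. The main tool is a packing estimate for subgradients.

**Lemma 2.3.** *Let $f:\mathbb R^p\to\mathbb R$ be convex and $L$-Lipschitz, and let $0<\eta\le L^2$. Suppose that $|v_i|\le L$ and $\zeta_i\in\partial f(v_i)$ for $1\le i\le m$, and that $\langle\zeta_i-\zeta_j,v_i-v_j\rangle\ge\eta$ for $i\ne j$. Then*
$$m^2\lesssim(L/\eta)^p\,\operatorname{vol}\big(\{v_1,\dots,v_m\}+\sqrt\eta\,\mathbb B\big).$$

**Proof.** Put $h=f+|\cdot|^2$, $\xi_i=\zeta_i+2v_i$ and $h_i(v)=h(v)-h(v_i)-\langle\xi_i,v-v_i\rangle$. Then
$$h_i(v_j)+h_j(v_i)=\langle\xi_i-\xi_j,v_i-v_j\rangle\ge\eta\qquad(i\ne j), \tag{3}$$
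and $|v-v_i|^2\le h_i(v)\le2L|v-v_i|+|v-v_i|^2$. With $\tau=\eta/(16p)$, the convex bodies $K_i=\{h_i\le\tau\}$ therefore satisfy
$$v_i+\frac{\tau}{3L}\mathbb B\subset K_i\subset v_i+\sqrt\eta\,\mathbb B. \tag{4}$$
Take $o_i+E_i\subset K_i\subset o_i+pE_i$ from Fact 1.6, and define
$$X_i=o_i+\tfrac12E_i,\qquad Y_i=\xi_i+\frac{\tau}{8p}E_i^\circ .$$

*The sets $X_i$ are disjoint.* Suppose $b\in X_i\cap X_j$ with $i\ne j$. The affine function $h_i-h_j$ has gradient $\xi_j-\xi_i$. It is at least $-\tau$ at $b$, and at most $\tau$ on $b+\frac12E_i\subset K_i$. So $|\langle\xi_j-\xi_i,\cdot\rangle|\le4\tau$ on $E_i$. Since $v_i-b\in(p+\frac12)E_i$, we get $|\langle\xi_j-\xi_i,v_i-b\rangle|\le(4p+2)\tau$. The same bound holds for $v_j-b$. As $(8p+4)\tau<\eta$, this contradicts (3).

*The sets $Y_i$ are disjoint.* Suppose $\xi\in Y_i\cap Y_j$ with $i\ne j$, and let $\varphi=h-\langle\xi,\cdot\rangle$. Since $K_i-v_i\subset2pE_i$,
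$$|\varphi(v)-\varphi(v_i)-h_i(v)|\le\tau/4\qquad(v\in K_i).$$
Hence $\varphi\ge\varphi(v_i)+3\tau/4$ on the boundary of $K_i$, and by convexity also outside $K_i$. Moreover $\varphi\ge\varphi(v_i)-\tau/4$ everywhere. The same holds for $j$, so $|\varphi(v_i)-\varphi(v_j)|\le\tau/4$. It follows that $v_j\in K_i$ and $v_i\in K_j$. As $2\tau<\eta$, this contradicts (3).

By (4), $X_i\subset v_i+\sqrt\eta\,\mathbb B$. Also by (4), $\frac{\tau}{3L}\mathbb B\subset\frac12(K_i-K_i)\subset pE_i$, so $Y_i\subset\xi_i+L\mathbb B\subset4L\mathbb B$. Finally $\operatorname{vol}X_i\cdot\operatorname{vol}Y_i\asymp\eta^p$, and the Cauchy–Schwarz inequality gives
$$m^2\eta^p\lesssim\Big(\sum_i\operatorname{vol}X_i\Big)\Big(\sum_i\operatorname{vol}Y_i\Big)\lesssim\operatorname{vol}\big(\{v_1,\dots,v_m\}+\sqrt\eta\,\mathbb B\big)\,L^p.\qquad\square$$

The next lemma lets us apply this estimate in dimension $D-1$ instead of $D$.

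**Lemma 2.4.** *Fix a sector, a dyadic $\rho\ge\rho_0$, and a $\rho$-cube $Q$. Let $I$ be the set of indices of that sector, of class at least $\rho$, with $w_i\in Q$. Move the origin to a corner of $Q$, and let $v_i\in\mathbb R^{D-1}$ be $w_i$ with the coordinate of the sector deleted. Put $L=11D^{3/2}\rho$. Then there are an $L$-Lipschitz convex function $f$ and subgradients $\zeta_i\in\partial f(v_i)$, $i\in I$, such that*
$$\langle\zeta_i-\zeta_j,v_i-v_j\rangle\ge\delta/4\qquad\text{if } i<j \text{ and } j \text{ has class }\rho. \tag{5}$$

**Proof.** Let $t_i$ be the deleted coordinate of $w_i$, multiplied by the sign of the sector. Put $\theta_i=\rho/\|u_i\|_\infty\le1$. In the coordinates $(v,t)$ we have $\theta_iu_i=(y_i,\rho)$ with $|y_i|\le\sqrt D\rho$. By (2),
$$\sigma_{ij}:=\langle y_i,v_i-v_j\rangle+\rho(t_i-t_j)+\tfrac12|w_i-w_j|^2\ge\theta_i\lambda_{ij}\ge0. \tag{6}$$
Suppose $T=t_j-t_i\ge0$. Since $T\le\rho$ and $|v_i-v_j|\le\sqrt D\rho$, inequality (6) gives
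$$\rho T\le\tfrac32\sqrt D\rho\,|v_i-v_j|+\tfrac12\rho T .$$
Thus $T\le3\sqrt D|v_i-v_j|$. By symmetry, $|w_i-w_j|^2\le M|v_i-v_j|^2$ for all $i,j\in I$, where $M=10D$.

Set $\zeta_i=y_i+Mv_i$, so that $|\zeta_i|\le L$, and
$$f_i(v)=-\rho t_i+\tfrac M2|v_i|^2+\langle\zeta_i,v-v_i\rangle .$$
Then
$$f_j(v_j)-f_i(v_j)=\langle y_i,v_i-v_j\rangle+\rho(t_i-t_j)+\tfrac M2|v_i-v_j|^2\ge\sigma_{ij}\ge0 .$$
So $f=\max_if_i$ has the subgradient $\zeta_j$ at $v_j$. Adding the inequality with $i$ and $j$ exchanged gives
$$\langle\zeta_i-\zeta_j,v_i-v_j\rangle\ge\sigma_{ij}+\sigma_{ji}\ge\theta_j\lambda_{ji}.$$
If $j$ has class $\rho$ then $\theta_j>1/2$, and (5) follows from (2). □

**Theorem 2.5.** *Suppose that a nonempty compact set $G\subset\mathbb R^D$ meets at most $\kappa t^{-k}$ $t$-cubes for every dyadic $t\le2$. Then Algorithm 2.2 returns a set satisfying* (1)*, of size*
$$|S|\lesssim\begin{cases}\kappa\,\delta^{-(D+k-1)/4}&\text{if }0\le k<D-1,\\ \kappa\sqrt{\delta^{-1}\log(1/\delta)}&\text{if }D=2\text{ and }k=1.\end{cases}$$
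*The constants depend only on $D$ and $k$.*

**Proof.** If $i<j$ have class $0$ and $w_i,w_j$ lie in one $\rho_0$-cube, then $\lambda_{ji}\le\frac32D\rho_0^2\le\delta/2$, contrary to (2). So there are $O(\kappa\delta^{-k/2})$ indices of class $0$, which is within both bounds.

Assume $k<D-1$. Fix a sector and a class $\rho>0$. For a $\rho$-cube $Q$, let $m_Q$ count the indices of this sector and class with $w_i\in Q$, and let $\nu_Q$ count the $\rho_0$-cubes in $Q$ that meet $G$. By Lemma 2.4 we may apply Lemma 2.3 with $p=D-1$ and $\eta=\delta/4\le L^2$. The volume occurring there is $O(\nu_Q\delta^{p/2})$, so
$$m_Q\lesssim\rho^{p/2}\delta^{-p/4}\sqrt{\nu_Q}.$$
At most $\kappa\rho^{-k}$ cubes $Q$ meet $G$, and $\sum_Q\nu_Q\lesssim\kappa\delta^{-k/2}$. The Cauchy–Schwarz inequality yields
$$\sum_Qm_Q\lesssim\kappa\,\rho^{(p-k)/2}\,\delta^{-(p+k)/4}.$$
Since $p>k$, summing over the sectors and the dyadic $\rho\le2$ proves the first bound.

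Assume now $D=2$ and $k=1$. Choose a dyadic $\ell\le\rho_0$ with $\ell\asymp\sqrt{\delta/\log(1/\delta)}$. Call an index $i$ of positive class *leading* if no earlier index of its sector has its point in the $\ell$-cube containing $w_i$. There are at most $4\kappa/\ell$ leading indices.

Fix a sector, $\rho$ and $Q$, and split the set $I$ of Lemma 2.4 into groups according to the $\ell$-interval containing $v_i$. An index of class $\rho$ that is not leading has an earlier index in its group, because classes are nonincreasing. Suppose a group contains $q$ such indices. By (5), these and the first index of the group give $q+1$ numbers $\zeta_i$ at mutual distances at least $\delta/(4\ell)$.

Since $\partial f$ is monotone, the intervals spanned by the $\zeta_i$ of different groups have disjoint interiors. They lie in $[-L,L]$, so the numbers $q$ add up to $O(\rho\ell/\delta)$. There are at most $\kappa/\rho$ cubes for each of $O(\log(1/\delta))$ classes. Hence
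$$|S|\lesssim\kappa\Big(\frac1\ell+\frac\ell\delta\log\frac1\delta\Big),$$
which is the second bound. □

**Theorem 2.6.** *Every $A\in\mathcal M_d$ has a sample $S$ of size at most $C_d\,\alpha_d(\delta)$ such that*
$$0\le F_{A,n}-F_{S,n}\le(n-1)\delta\quad\text{on }\Omega$$
*for all finite $n\ge2$ simultaneously. The constant $C_d$ depends only on $d$.*

**Proof.** For $t\le2$, partition $2\mathbb B\subset\mathbb R^d$ into $O(t^{-d})$ sets of diameter at most $t$. By Fact 1.4, their preimages in $\operatorname{gph}A$ under $(a,a^*)\mapsto a+a^*$ also have diameter at most $t$. So Theorem 2.5 applies with $D=2d$ and $k=d$, and Lemma 2.1 gives the error bound. □

**Remark 2.7.** The function $d_S^2-d_G^2$ is Lipschitz with constant $2\operatorname{diam}G$, and Lemma 2.1 only uses points with $d_G(c)\le\sqrt2$. At the cost of a constant factor in the error, Algorithm 2.2 may therefore test only the points of a grid of mesh proportional to $\delta$. For a finite operator it becomes one pass of nearest-neighbour searches, and the bound on its output does not depend on the size of the input.

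## 3. Lower Bounds

Fix a finite order $n$. Our examples are small perturbations of the identity. Let $g:\mathbb R^d\to\mathbb R^d$ be a $\frac12$-Lipschitz gradient field with $|g|\le r\le\frac14$, and define
$$\operatorname{gph}A_g=\{(a,a+g(a)):|2a+g(a)|\le1\}.$$
This is a compact subset of $\Omega$, contained in the graph of the gradient of a strongly convex function. The map $2\,\mathrm{Id}+g$ is onto by the contraction principle, so $\operatorname{Ran}(\mathrm{Id}+A_g)=\mathbb B$. Thus $A_g\in\mathcal C_d$, and its domain contains $\frac14\mathbb B$.

For $|b|+n|v|\le\frac18$, consider the point
$$z_{b,v}=(x,x^*)=(b+(n-1)v,\ b-v).$$
Write a chain in $A_g$ as $a_i=b+(i-1)v+h_i$, and put $h_0=h_n=0$ and $e_i=h_{i+1}-h_i$. The identity $2\langle a'-a,a\rangle=|a'|^2-|a|^2-|a'-a|^2$ gives
$$V=\tfrac12\big(|x|^2+|x^*|^2-n|v|^2\big)-\Phi,\qquad\Phi=\tfrac12\sum_{i=0}^{n-1}|e_i|^2-\sum_{i=1}^{n-1}\langle v+e_i,g(a_i)\rangle . \tag{7}$$
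A sample of accuracy $\varepsilon$ must contain, for each $(b,v)$, a chain that minimizes $\Phi$ within $\varepsilon$. Since samples are nonempty, it suffices to prove lower bounds for small $\varepsilon$.

**Proposition 3.1.** *If $d\ge2$, then for each $\varepsilon$ there is $A\in\mathcal C_d$ with $m_n(A,\varepsilon)\gtrsim\varepsilon^{-(3d-1)/4}$.*

**Proof.** Let $r=\sqrt\varepsilon$ and $\chi(t)=\max\{0,\min\{t/2,\,2r-t/2\}\}$. Define
$$g(a)=\sum_{o\in8r\mathbb Z^d}\chi(|a-o|)\frac{a-o}{|a-o|},$$
each summand being $0$ at its center. The summands are radial gradient fields whose supports have disjoint interiors. The eigenvalues $\chi'(t)$ and $\chi(t)/t$ of their derivatives have modulus at most $\frac12$. So $g$ is a $\frac12$-Lipschitz gradient field with $|g|\le r$. For every unit vector $\theta$, it equals $r\theta$ on $8r\mathbb Z^d+2r\theta$.

Put $s=1/(16n)$, and let $|b|\le s/4$ and $v=|v|\theta$ with $|v|\le s$. There is a chain with $|h_i|\le4r\sqrt d$ and $g(a_i)=r\theta$ for $1\le i\le n-1$. Hence
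$$\min\Phi\le-(n-1)r|v|+Cr^2. \tag{8}$$
On the other hand, $\langle e_i,g\rangle\le\frac14|e_i|^2+r^2$ and $r-\langle\theta,g\rangle\ge|g-r\theta|^2/(2r)$. So every chain satisfies
$$\Phi\ge-(n-1)r|v|-nr^2+\tfrac14\sum_{i=0}^{n-1}|e_i|^2+\frac{|v|}{2r}\sum_{i=1}^{n-1}|g(a_i)-r\theta|^2. \tag{9}$$

Take $v=s\theta$. By (8) and (9), there is a constant $C_1$ with the following property. Every chain within $3\varepsilon$ of the optimum has $|h_i|<C_1r$ for all $i$, and its first point lies in
$$U_{b,\theta}=\big\{(a,a^*)\in\operatorname{gph}A_g:\ |a-b|<C_1r,\ \ |g(a)/r-\theta|<C_1\sqrt r\big\}.$$
Let $b$ run through a maximal $3C_1r$-separated subset of $\frac s4\mathbb B$, and $\theta$ through a maximal $3C_1\sqrt r$-separated subset of the unit sphere. The sets $U_{b,\theta}$ are then disjoint, and their number is of order
$$r^{-d}\,r^{-(d-1)/2}=\varepsilon^{-(3d-1)/4}.$$
A sample of accuracy $\varepsilon$ meets each of them. □

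On the line there are only two directions $\theta$. We vary the length of $v$ instead.

**Proposition 3.2.** *For each $\varepsilon$ there is $A\in\mathcal C_1$ with $m_n(A,\varepsilon)\gtrsim\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$.*

**Proof.** For small $r$ put $J=\frac12\ln(1/r)$, $P=Jr$ and $\varepsilon=Pr$. Every small $\varepsilon$ arises in this way, and $1/r\asymp\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$. Let
$$g(a)=-\frac r2\exp\big(-d_{2P\mathbb Z}(a)/r\big).$$
Take $b\in2P\mathbb Z$ with $|b|\le\frac1{16}$, and $v=2Pk$ for an integer $k\in[e^{J/2},e^J]$. Then $nv\le2nJ\sqrt r\le\frac1{16}$. Put $t=r\ln k\in[P/2,P]$. By periodicity $g(a_i)=g(h_i)$, and
$$v|g(h)|\ge\varepsilon\,e^{-(|h|-t)/r},$$
with equality when $|h|\le P$.

The chain $h_1=\dots=h_{n-1}=t$ has $\Phi\le t^2+(n-1)\varepsilon$. Consider any chain within $\varepsilon$ of the optimum. It satisfies
$$\tfrac14\sum_ie_i^2-nr^2\le\Phi\le t^2+n\varepsilon .$$
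Thus $|e_i|\lesssim P$, and so $|e_ig(h_i)|\lesssim\varepsilon$. Put $\psi(h)=h^2+v|g(h)|$. Since $e_0=h_1$ and $e_{n-1}=-h_{n-1}$, formula (7) gives
$$\tfrac12\big(\psi(h_1)+\psi(h_{n-1})\big)\le t^2+C\varepsilon .$$
Writing $|h|=t+ry$ and using $\varepsilon\le2tr\le2\varepsilon$, we also have
$$\psi(h)\ge t^2+2try+\varepsilon e^{-y}\ge t^2+\varepsilon(|y|-1).$$
Therefore $\big||a_1-b|-t\big|\lesssim r$.

Every point of $[P/2,P]$ is within $r$ of an admissible $t$. For large $J$, the values $t\le3P/4$ thus force the sample to contain $\gtrsim J$ points with $|a-b|<P$. These intervals are disjoint for distinct $b$, and there are $\gtrsim1/P$ choices of $b$. The sample has size $\gtrsim J/P=1/r$. □

Together with Theorem 2.6, applied with $\delta=\varepsilon/(n-1)$, the two propositions prove the first row of Table 0.1.

**Theorem 3.3.** *For every $d\ge1$ and every fixed finite $n\ge2$,*
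$$\sup_{A\in\mathcal M_d}m_n(A,\varepsilon)\asymp\sup_{A\in\mathcal C_d}m_n(A,\varepsilon)\asymp\alpha_d(\varepsilon).$$

The exponent does not depend on our choice to represent functions by samples. Let $H_n(\varepsilon)$ be the binary logarithm of the least number of uniform balls of radius $\varepsilon$ covering $\{F_{A,n}|_\Omega:A\in\mathcal M_d\}$. It measures the number of bits that the best encoding needs. For all convex functions on $\Omega$ with a given bound and Lipschitz constant, the corresponding quantity has order $\varepsilon^{-d}$ [7].

**Corollary 3.4.** *For $d\ge2$ and fixed finite $n$,*
$$\varepsilon^{-(3d-1)/4}\lesssim H_n(\varepsilon)\lesssim\varepsilon^{-(3d-1)/4}\log(1/\varepsilon).$$

**Proof.** For the upper bound, take a sample of accuracy $\varepsilon/2$ and round its coordinates to $O(\log(1/\varepsilon))$ bits. This suffices because $V$ is Lipschitz on bounded sets.

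For the lower bound, delete from the operator of Proposition 3.1 any subfamily of the disjoint, relatively open sets $U_{b,\theta}$. The result belongs to $\mathcal M_d$. If $U_{b,\theta}$ is deleted, the value at $z_{b,s\theta}$ drops by at least $3\varepsilon$. Otherwise that value is unchanged: an optimal chain starts in $U_{b,\theta}$, and its other points satisfy $|a_i|\ge3s/4-C_1r>s/4+C_1r$, so none of them is deleted. Distinct subfamilies thus give functions at distance at least $3\varepsilon$. □

**Remark 3.5.** For $n=2$ and $d\ge2$, the bound of Proposition 3.1 holds for every polyhedral approximation. Indeed, (7)–(9) give
$$F_{A_g,2}(z_{b,v})=|b|^2+r|v|+O(r^2).$$
Suppose a maximum of affine functions is within $r^2$ of $F_{A_g,2}$, and one piece is active at both $z_{b,s\theta}$ and $z_{b',s\theta'}$. Comparing values at the midpoint gives $|b-b'|^2+r|\theta-\theta'|^2\lesssim r^2$. So there are $\gtrsim\varepsilon^{-(3d-1)/4}$ pieces.

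**Remark 3.6.** Finding a good sample costs more than storing it. Suppose a deterministic method evaluates $A_0$, or its resolvent, at fewer than a small multiple of $r^{-d}$ points. It misses a ball of radius $4r$ in $\frac s4\mathbb B$. One radial summand placed in that ball changes no answer. By (7) with all $h_i=0$, it raises $F_{A,n}$ by at least $sr$ at some point. Accuracy $\varepsilon$ thus requires $\gtrsim\varepsilon^{-d}$ evaluations.

## 4. Antiderivatives

The error $(n-1)\delta$ of Theorem 2.6 gives no information when $n=\infty$. Chains may now be arbitrarily long, however, so many of them can share a few finely sampled routes.

**Definition 4.1.** A finite set $T\subset\mathbb R^d$ containing $0$ *$\varepsilon$-connects* a set $K$ if every $x\in K$ starts a path $x=t_0,t_1,\dots,t_k=0$ with $t_1,\dots,t_k\in T$ and $\sum_i|t_{i+1}-t_i|^2\le\varepsilon$. We call this sum the *energy* of the path.

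**Lemma 4.2.** *Some set of size $\lesssim\omega_d(\varepsilon)$ $\varepsilon$-connects $[-2,2]^d$. Every set that $\varepsilon$-connects $\mathbb B$ has size $\gtrsim\omega_d(\varepsilon)$.*

**Proof.** Let $J$ be the least integer with $4^{-J}\le\varepsilon$, and put
$$\Sigma=\sum_{j=1}^J2^{j(d-2)/2},\qquad\varepsilon_j=\varepsilon\,2^{j(d-2)/2}/\Sigma .$$
Subdivide $[-2,2]^d$ dyadically. For $1\le j\le J$, join the center of each of the $2^{jd}$ cubes of generation $j$ to the center of its parent, and cut this segment into $\lceil4^{-j}/\varepsilon_j\rceil$ equal parts. Let $T$ consist of the endpoints of all the parts.

From any $x$ in the cube, jump to the center of its cube of generation $J$ and follow the segments to $0$. The energy is $\lesssim4^{-J}+\sum_j\varepsilon_j\le2\varepsilon$. Moreover
$$|T|\lesssim2^{Jd}+\Sigma^2/\varepsilon\asymp\omega_d(\varepsilon),$$
since $\Sigma$ has order $1$, $J$ or $2^{J(d-2)/2}$ according as $d=1$, $d=2$ or $d\ge3$. Rescaling $\varepsilon$ by a constant proves the first claim.

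Now let $T$ $\varepsilon$-connect $\mathbb B$. The balls of radius $\sqrt\varepsilon$ around $T$ cover $\mathbb B$, so $|T|\ge\varepsilon^{-d/2}$. A simple path from a unit vector has at most $|T|$ steps, so $1\le|T|\varepsilon$ by the Cauchy–Schwarz inequality. This settles $d\ne2$.

Let $d=2$. Fix a tree of least-energy paths from the points of $T$ to $0$. Each $x\in\mathbb B$ has a path of energy at most $\varepsilon$ that jumps to a vertex and then follows the tree. We choose the first suitable vertex in a fixed ordering of $T$.

For an edge $e$ of the tree, let $\ell_e$ be its length and $\mu_e$ the area of the set of $x$ whose path uses it. Put $\mathcal E=\sum_e\ell_e\sqrt{\mu_e}$. Integrating the energy over $\mathbb B$ gives $\sum_e\mu_e\ell_e^2\le\pi\varepsilon$, and so
$$\mathcal E^2\le\pi\varepsilon|T|. \tag{10}$$
For $s>0$ put
$$\Lambda(s)=\sum_{\mu_e\ge s^2}\ell_e,\qquad W(s)=\sum_{\mu_e<s^2}\mu_e\ell_e .$$
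Integrating edge by edge shows that
$$\int_0^\infty\Lambda(s)\,ds=\mathcal E=\int_0^\infty\frac{W(s)}{s^2}\,ds. \tag{11}$$

Since $\mu_e$ does not decrease towards the root, the origin and the edges with $\mu_e\ge s^2$ form a connected set $\Gamma_s$ of length at most $\Lambda(s)$. Its $\sigma$-neighbourhood has area $\lesssim\sigma\Lambda(s)+\sigma^2$. This area is at most $\pi/2$ when $\sigma$ is a small multiple of $1/(1+\Lambda(s))$. The path from $x$ reaches $\Gamma_s$ by a jump of length at most $\sqrt\varepsilon$, followed by edges with $\mu_e<s^2$. Hence, for an absolute constant $\gamma>0$,
$$W(s)+\pi\sqrt\varepsilon\ \ge\int_{\mathbb B}d_{\Gamma_s}(x)\,dx\ \ge\frac{\gamma^2}{1+\Lambda(s)} .$$
By the inequality of arithmetic and geometric means,
$$1+\Lambda(s)+\frac{W(s)+\pi\sqrt\varepsilon}{s^2}\ge\frac{2\gamma}{s}.$$
Integrating over $[\sqrt\varepsilon,1]$ and using (11), we obtain $1+\pi+2\mathcal E\ge\gamma\ln(1/\varepsilon)$. With (10), this gives $|T|\gtrsim\varepsilon^{-1}\log^2(1/\varepsilon)$. □

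The quantity $\mathcal E$ is the branched transport cost with exponent $\frac12$. This exponent equals the critical value $1-1/d$ of that theory [5, 17] exactly when $d=2$.

**Theorem 4.3.** *For every $d\ge1$,*
$$\sup_{A\in\mathcal C_d}m_\infty(A,\varepsilon)\asymp\omega_d(\varepsilon).$$
*The lower bound is attained by the identity restricted to $\mathbb B$.*

**Proof.** Let $A\in\mathcal C_d$, and let $f$ be a Lipschitz antiderivative given by Fact 1.5. For graph points $w=(a,a^*)$ and $w'=(b,b^*)$ define
$$\beta(w,w')=f(b)-f(a)-\langle b-a,a^*\rangle,$$
$$p_w(x)=f(a)+\langle x-a,a^*\rangle,\qquad q_w(x^*)=\langle a,x^*\rangle-f(a).$$
Then $0\le\beta(w,w')\le\langle a-b,a^*-b^*\rangle$, and telescoping gives
$$V(z;w_1,\dots,w_k)=q_{w_1}(x^*)+p_{w_k}(x)-\sum_{i=1}^{k-1}\beta(w_i,w_{i+1}). \tag{12}$$
In particular $F_{A,\infty}(z)\le\max_wq_w(x^*)+\max_wp_w(x)$.

We sample the two maxima by Dudley's method [9]. For $x\in\mathbb B$, choose a maximizer $w_x=(a_x,a_x^*)$ of $p_w(x)$. For $x,y\in\mathbb B$, the maximality of $w_y$ gives
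$$p_{w_x}(x)-p_{w_y}(x)\le\langle x-y,a_x^*-a_y^*\rangle\le\tfrac14\big|(x+a_x^*)-(y+a_y^*)\big|^2 .$$
A maximal $\sqrt\varepsilon$-separated subset of $\{x+a_x^*:x\in\mathbb B\}\subset2\mathbb B$ thus yields a sample $S_1$ of size $\lesssim\varepsilon^{-d/2}$ that attains $\max_wp_w$ within $\varepsilon/4$ on $\mathbb B$. In the same way we obtain $S_2$ for $\max_wq_w$.

It remains to join $S_2$ to $S_1$. Let $\Pi$ be the projection onto the compact convex set $\operatorname{Ran}(\mathrm{Id}+A)\subset2\mathbb B$. For $t\in\mathbb R^d$, let $\hat w(t)$ be the graph point with $a+a^*=\Pi t$. Since $\Pi$ is nonexpansive, Fact 1.4 gives
$$\beta(\hat w(t),\hat w(t'))\le\tfrac14|t-t'|^2 .$$
Take the set $T$ constructed in Lemma 4.2. Concatenating two paths at $0$, we can join any two graph points by a chain with interior points in $\hat w(T)$ and $\sum\beta\le\varepsilon/2$. By (12), the sample $S_1\cup S_2\cup\hat w(T)$ has accuracy $\varepsilon$. Its size is $\lesssim\omega_d(\varepsilon)$.

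For the identity on $\mathbb B$ and $z=(x,0)$, we have
$$V=\tfrac12|x|^2-\tfrac12\sum_{i=0}^{n-1}|a_{i+1}-a_i|^2,\qquad a_0=0,\quad a_n=x.$$
Subdividing $[0,x]$ shows that $F_{A,\infty}(x,0)=\frac12|x|^2$ on $\mathbb B$. So if $S$ has accuracy $\varepsilon$, then $\operatorname{Dom}S\cup\{0\}$ $2\varepsilon$-connects $\mathbb B$. Lemma 4.2 gives the lower bound. □

We finish with the accuracy of finite convex integration [13]. Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Say that a sample of $\partial f$ *determines $f$ within $\varepsilon$* if, for each of its $1$-Lipschitz antiderivatives $\tilde f$, the function $f-\tilde f$ is within $\varepsilon$ of a constant on $\mathbb B$.

**Corollary 4.4.** *There is a set $T$ of size $\lesssim\omega_d(\varepsilon)$ such that every $1$-Lipschitz convex $f$ is determined within $\varepsilon$ by the pairs $(\operatorname{prox}_ft,\ t-\operatorname{prox}_ft)$, $t\in T$. Conversely, every sample that determines the Huber function $f(x)=\max_{|y|\le1}(\langle x,y\rangle-\frac12|y|^2)$ within $\varepsilon$ has size $\gtrsim\omega_d(\varepsilon)$.*

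**Proof.** Take $T$ from Lemma 4.2. The Moreau envelope $e_f(t)=\min_x(f(x)+\frac12|x-t|^2)$ has the $1$-Lipschitz gradient $t-\operatorname{prox}_ft$ [15]. So $E=e_f-e_{\tilde f}$ has a $2$-Lipschitz gradient that vanishes on $T$. Hence $|E(t)-E(t')|\le|t-t'|^2$ whenever $t'\in T$. Summing along paths gives $|E-E(0)|\le\varepsilon$ on $2\mathbb B$.

For $x\in\mathbb B$ we have
$$f(x)=\max_{|t|\le2}\big(e_f(t)-\tfrac12|x-t|^2\big),$$
the maximum being attained on $x+\partial f(x)$. The same holds for $\tilde f$. Thus $|f-\tilde f-E(0)|\le\varepsilon$ on $\mathbb B$.

For the converse, add $(0,0)$ to the sample $S$, and let $\tilde f$ be its Rockafellar function based there. Since $\tilde f(0)=f(0)$, we have $f-\tilde f\le2\varepsilon$ on $\mathbb B$. For $x\in\mathbb B$, the difference $f(x)-\tilde f(x)$ is the least value of $\sum\beta$ over chains from $(0,0)$ through $S$ to $(x,x)$. As $f$ is convex with $1$-Lipschitz gradient, $\beta(w,w')\ge\frac12|a^*-b^*|^2$. So $\operatorname{Ran}S$ $4\varepsilon$-connects $\mathbb B$, and Lemma 4.2 applies. □

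With function values as well as subgradients, $O(\varepsilon^{-d/2})$ points suffice by Dudley's method. Withholding the values therefore costs only a constant factor when $d\ge3$, but a factor $\log^2(1/\varepsilon)$ in the plane and a factor $\varepsilon^{-1/2}$ on the line.

## 5. Conclusion

We have found the worst-case size of the samples from which Fitzpatrick functions can be computed to a given accuracy. For bounded monotone operators, one greedy sample attains the optimal rate for every fixed finite order. For the class $\mathcal C_d$ and the infinite order, the optimal rate is attained by sampling along a tree, and the plane is the critical dimension. On the line, once the sample has been selected, the term $nm^2$ in the running time of [11] falls from order $\varepsilon^{-2}$ for an $\varepsilon$-net to order $\varepsilon^{-1}\log(1/\varepsilon)$ for fixed $n$.

Our bounds match only when $n$ is fixed, and the transition between the two rows of Table 0.1 as $n$ grows with $1/\varepsilon$ remains open. We have also not determined the rate for the infinite order when $\operatorname{Ran}(\mathrm{Id}+A)$ is not convex, nor whether the logarithm in Corollary 3.4 can be removed.

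## References

[1] S. Arya, G. D. da Fonseca, D. M. Mount: Optimal area-sensitive bounds for polytope approximation, in: Proc. 28th Symposium on Computational Geometry (2012) 363–372.

[2] I. Bárány, D. G. Larman: Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[3] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, X. Wang: Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, Nonlinear Anal. 66 (2007) 1198–1223.

[4] H. H. Bauschke, Y. Lucet, X. Wang: Primal-dual symmetric intrinsic methods for finding antiderivatives of cyclically monotone operators, SIAM J. Control Optim. 46 (2007) 2031–2051.

[5] M. Bernot, V. Caselles, J.-M. Morel: Optimal Transportation Networks, Lecture Notes in Math. 1955, Springer, Berlin (2009).

[6] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. W. Siegel: Sampling and reconstruction of convex functions, arXiv:2606.04190 (2026).

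[7] E. M. Bronshtein: ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

[8] E. M. Bronshtein, L. D. Ivanov: The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[9] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[10] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Cent. Math. Anal. Aust. Natl. Univ. 20 (1988) 59–65.

[11] B. Gardiner, Y. Lucet: Numerical computation of Fitzpatrick functions, J. Convex Analysis 16 (2009) 779–790.

[12] F. John: Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York (1948) 187–204.

[13] D. Lambert, J.-P. Crouzeix, V. H. Nguyen, J.-J. Strodiot: Finite convex integration, J. Convex Analysis 11 (2004) 131–146.

[14] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

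[15] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[16] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[17] Q. Xia: Optimal paths related to transport problems, Commun. Contemp. Math. 5 (2003) 251–279.
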